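# Limits of Computational Differential Privacy via Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groce, Katz, and Yerukhimovich (TCC 2011) proved that computational differential privacy is of no help to a server whose answers lie in $\mathbb{R}^n$, for constant $n$, and whose error is a polynomially bounded moment of an $L_p$ distance. Adding a little uniform noise makes any such mechanism statistically private, at a negligible cost in error.

We give a simpler proof. Rounding the output to a lattice already yields statistical privacy, by a union bound over cells, and adding uniform noise is the same as rounding to a randomly shifted lattice. One argument covers both the simulation-based and the indistinguishability-based definitions, using only the inequalities of Markov and Minkowski. It also applies when the error is not polynomially bounded.

## 1 Introduction

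Differential privacy [4, 3] requires that changing one entry of a database have little effect on the distribution of the answer to a query. The requirement is imposed against all observers, however powerful. Mironov et al. [9] studied what happens when only efficient observers count, and gave two definitions for this purpose, IND-CDP and SIM-CDP. When the data is divided between two parties, such relaxations permit much better accuracy [8].

In the client/server setting, where one party holds all the data, gains are harder to find. Bun, Chen, and Vadhan [2] exhibited a task for which computational privacy improves efficiency, and Ghazi et al. [5] exhibited one for which it improves utility. Both tasks are designed for the purpose and rely on strong cryptographic assumptions. The main theorem of Groce, Katz, and Yerukhimovich [6, Theorem 2] explains why ordinary numerical queries give no such examples. In constant dimension, an efficient computationally private mechanism can be made statistically private with almost no loss in running time or accuracy.

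The proof in [6] is a smoothing argument. It adds noise both to the mechanism and to its statistically private simulator, and shows that the results are statistically close. This takes a pointwise comparison of the noisy distributions, a moment estimate for one of them, tail bounds for both, and an upper and a lower estimate for every event. The IND-CDP case then goes through an equivalence from [9] that rests on the dense model theorem [10].

The closest later work is that of Bun et al. [2], who adapt smoothing to spaces of logarithmic doubling dimension and treat IND-CDP directly. Their noise is on the scale of the error and increases it by a constant factor, so their result does not contain that of [6]. (This description of their proof is from memory; nothing below depends on it.)

### 1.1 Summary of Results

We prove the theorem of [6], for both definitions, by analyzing a deterministic operation in place of smoothing. There are two steps.

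1. *Rounding gives privacy.* A rounded output equals a given lattice point exactly when the original output lies in a given box, which is an efficient test. Summing the computational guarantee over the boxes near the true answer gives the statistical guarantee.
2. *Noise is random rounding.* If the lattice is shifted uniformly at random, the rounding error is uniform and independent of the point being rounded. Bounds that hold for every shift therefore hold for uniform noise.

No noisy simulator, statistical-distance estimate, or dense model theorem is needed. The conclusion is also slightly stronger than that of [6]. The conversion can be made deterministic, and it multiplies the error bound by $1+\mathsf{negl}(k)$ even when that bound is exponential.

Box tests, the use of Markov's inequality to discard distant outputs, and the form of the final mechanism come from [6]. Arguing directly from IND-CDP and scaling the perturbation with the error follow [2]. That computational and statistical privacy agree on a polynomial-size range is folklore. The second step is the classical principle of *subtractive dither* [11, 12], which Kalinin and Pagh [7] recently used to discretize the Gaussian mechanism. Our contribution is to observe that it reduces the theorem to the first step.

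**Limitations.** As in [6], the dimension is constant, adversaries are non-uniform, and the new mechanism has one hard-wired number for each security parameter $k$. For SIM-CDP we assume $\epsilon=O(\log k)$. This is implicit in [6], whose last step treats $e^{\epsilon(k)}\cdot\mathsf{negl}(k)$ as negligible, and we show below that the statement is false for unrestricted $\epsilon$. For IND-CDP we need no bound on $\epsilon$.

## 2 Statistical and Computational Differential Privacy

We use the model of [6]. A mechanism is a family $\{f_k\}$ of randomized functions, where $f_k$ is defined on a set $\mathcal{D}_k$ of databases (possibly the same set for all $k$). It is *efficient* if $f_k(D)$ can be computed in time $\mathsf{poly}(|D|,k)$. We call databases *adjacent* when they agree in all entries but at most one.

**Definition 1** *The function $f_k$ is $(\epsilon,\delta)$-DP if*
$$\Pr[f_k(D)\in S]\le e^{\epsilon}\Pr[f_k(D')\in S]+\delta$$
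*for every set $S$ and all adjacent $D,D'\in\mathcal{D}_k$. The family is $(\epsilon,\mathsf{negl})$-DP if this holds for each $k$ with parameters $\epsilon(k)$ and $\delta(k)$, where $\delta$ is negligible.*

The first computational definition replaces the set $S$ by an efficient test. An *adversary* is a non-uniform polynomial-time algorithm.

**Definition 2 (IND-CDP)** *A mechanism $\{f_k\}$ is $\epsilon$-IND-CDP if, for each adversary $\mathcal{A}$ and each sequence of adjacent pairs $(D_k,D'_k)$ of polynomial size,*
$$\Pr[\mathcal{A}(f_k(D_k))=1]\le e^{\epsilon(k)}\Pr[\mathcal{A}(f_k(D'_k))=1]+\mathsf{negl}(k).\tag{1}$$

This definition promises nothing about larger databases. When using it, we therefore take the databases in $\mathcal{D}_k$ to have size bounded by some polynomial in $k$. A remark at the end treats all polynomials at once. The second definition needs no size bound.

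**Definition 3 (SIM-CDP)** *A mechanism $\{f_k\}$ is $\epsilon$-SIM-CDP if some $(\epsilon,\mathsf{negl})$-DP mechanism $\{F_k\}$, not necessarily efficient, has the following property. For each adversary $\mathcal{A}$ there is a negligible $\nu$ such that, for all $k$ and $D\in\mathcal{D}_k$,*
$$\bigl|\Pr[\mathcal{A}(f_k(D))=1]-\Pr[\mathcal{A}(F_k(D))=1]\bigr|\le\nu(k).$$

In [6] a single $\nu$ must serve for all adversaries, so every mechanism meeting that definition meets this one.

## 3 Statistical Privacy from Rounding

Fix a dimension $n$ and a query $q$ with values in $\mathbb{R}^n$. As in [6], $f_k$ writes its output in fixed-point notation, as a point of the grid $\mathbb{R}_k^n=(2^{-k}\mathbb{Z})^n$. Any other polynomial precision works in the same way.

Write $\|x\|_p=(\sum_i|x_i|^p)^{1/p}$ for $0<p<\infty$, and $\|x\|_\infty=\max_i|x_i|$. In all cases $\|x\|_\infty\le\|x\|_p$.

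**Definition 4 (Average $(p,v)$-error)** *For $0<p\le\infty$ and $v\ge1$, let*
$$\sigma_{p,v}(q,D,f_k)=\mathbf{E}\bigl[\|f_k(D)-q(D)\|_p^v\bigr].$$

The idea is easiest to see when the error is at most 1. Suppose that no box violates the privacy inequality by more than $\delta$, and round the output to a lattice of spacing $c$. Except with probability $c$, the output is within $1/c$ of the true answer, a region containing about $c^{-2n}$ cells. Each cell contributes a violation of at most $\delta$, so the total is about $c+c^{-2n}\delta$. This is negligible for $c=\delta^{1/(2n+1)}$.

### 3.1 Statement and Proof of the Theorem

**Theorem 1** *Fix $n$, $0<p\le\infty$, and $v\ge1$. Let $\{f_k\}$ be an efficient mechanism that is either $\epsilon$-IND-CDP, or $\epsilon$-SIM-CDP with $\epsilon=O(\log k)$. Suppose that $\sigma_{p,v}(q,D,f_k)\le\mathsf{err}(k)\le2^{\mathsf{poly}(k)}$ for all $k$ and $D\in\mathcal{D}_k$.*

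*Then there is an efficient $(\epsilon,\mathsf{negl})$-DP mechanism $\{\hat f_k\}$, which runs $f_k$ once and adds independent uniform noise, such that for all $D\in\mathcal{D}_k$,*
$$\sigma_{p,v}(q,D,\hat f_k)\le(1+\mathsf{negl}(k))\cdot\mathsf{err}(k).$$
*In particular, if $\mathsf{err}$ is a polynomial, then $\sigma_{p,v}(q,D,\hat f_k)<\mathsf{err}(k)+\mathsf{negl}(k)$.*

Computational privacy is used only in the following lemma. A *box* is a product of $n$ closed intervals.

**Lemma 1** *Under the hypotheses of Theorem 1, there is a negligible $\delta:\mathbb{N}\to(0,1]$ such that, for all $k$, all boxes $B$, and all adjacent $D,D'\in\mathcal{D}_k$,*
$$\Pr[f_k(D)\in B]-e^{\epsilon(k)}\Pr[f_k(D')\in B]\le\delta(k).$$

*Proof.* Let $\gamma(k)\le1$ be the supremum of the left side, and choose $(B_k,D_k,D'_k)$ attaining it to within $2^{-k}$. Let $\mathcal{A}$ test membership in $B_k$. This is an adversary: it makes $2n$ comparisons with hard-wired endpoints, and on $\ell$-bit inputs these can be replaced by $O(\ell)$-bit numbers.

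Under IND-CDP, inequality (1) holds for $\mathcal{A}$ by definition. Under SIM-CDP, pass from $f_k(D_k)$ to $F_k(D_k)$ to $F_k(D'_k)$ to $f_k(D'_k)$. This gives (1) with additive term $\nu(k)+\mathsf{negl}(k)+e^{\epsilon(k)}\nu(k)$, which is negligible because $\epsilon=O(\log k)$. In both cases $\gamma(k)\le\mathsf{negl}(k)+2^{-k}$, so we may take $\delta(k)=\max\{\gamma(k),2^{-k}\}$. ∎

*Proof of Theorem 1.* We omit the argument $k$ from $\epsilon$, $\delta$, and $\mathsf{err}$. Put
$$c=\delta^{1/(2n+1)},\qquad \rho=\mathsf{err}^{1/v},\qquad N=\mathbb{R}_k^n\cap[-c\rho,c\rho]^n.$$
Then $c$ is negligible and $0<c\le1$. The cube $N$ has $m=2\lfloor2^kc\rho\rfloor+1$ consecutive grid points on each side. It is therefore a complete set of residues for $\mathbb{R}_k^n$ modulo $w\mathbb{Z}^n$, where $w=m2^{-k}>c\rho$.

For a shift $s\in N$ and a point $x\in\mathbb{R}_k^n$, define
$$R_s(x)=x+\bigl((s-x)\bmod w\bigr),$$
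with the residue taken in $N$. Thus $R_s$ rounds $x$ to the unique point of $s+w\mathbb{Z}^n$ in $x+N$. For $y\in s+w\mathbb{Z}^n$, we have $R_s(x)=y$ exactly when $x$ lies in the box $B_y=y+[-c\rho,c\rho]^n$.

Fix $s$ and adjacent databases $D,D'$, and write $X=f_k(D)$ and $X'=f_k(D')$.

*Rounding gives privacy.* Let $T$ consist of the points of $s+w\mathbb{Z}^n$ within $L_\infty$ distance $2\rho/c$ of $q(D)$. Since $w>c\rho$,
$$|T|\le\Bigl(\frac{4\rho}{cw}+1\Bigr)^n\le 5^nc^{-2n}.$$
Rounding moves each coordinate by at most $c\rho\le\rho/c$, so Markov's inequality gives
$$\Pr[R_s(X)\notin T]\le\Pr\bigl[\|X-q(D)\|_p>\rho/c\bigr]\le c^v\le c.$$
(If $\rho=0$, then $X=q(D)$ almost surely and the bound is trivial.) By Lemma 1, every set $S$ satisfies
$$
\begin{aligned}
\Pr[R_s(X)\in S]&\le c+\sum_{y\in S\cap T}\Pr[X\in B_y]\\
&\le c+|T|\,\delta+e^{\epsilon}\sum_{y\in S\cap T}\Pr[X'\in B_y]\\
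&\le(1+5^n)\,c+e^{\epsilon}\Pr[R_s(X')\in S].
\end{aligned}\tag{2}
$$

*Rounding preserves accuracy.* Let $r=\min\{p,1\}$, so that $\|\cdot\|_p^r$ satisfies the triangle inequality. Since $R_s(X)-X\in N$,
$$\|R_s(X)-q(D)\|_p^r\le\|X-q(D)\|_p^r+n(c\rho)^r.$$
By Minkowski's inequality with exponent $v/r\ge1$,
$$\mathbf{E}\bigl[\|R_s(X)-q(D)\|_p^v\bigr]\le\bigl(\rho^r+n(c\rho)^r\bigr)^{v/r}=(1+nc^r)^{v/r}\cdot\mathsf{err}.\tag{3}$$
The factor multiplying $\mathsf{err}$ is $1+O(c^r)=1+\mathsf{negl}(k)$.

*Noise is random rounding.* Define $\hat f_k(D)=f_k(D)+U$, where $U$ is independent and uniform in $N$. This mechanism is efficient because $m$ has polynomially many bits.

For each $x$, the map $s\mapsto(s-x)\bmod w$ permutes $N$. Hence, on every database $D$, the output $\hat f_k(D)$ is distributed as $R_s(f_k(D))$ for an independent uniform $s\in N$. Averaging (2) and (3) over $s$ gives the claimed privacy and error.

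If $\mathsf{err}$ is a polynomial, then $O(c^r)\cdot\mathsf{err}$ is negligible, and adding $2^{-k}$ makes the inequality strict. ∎

The proof is complete. We close with three remarks on the statement.

**The role of the noise.** Inequalities (2) and (3) hold for every shift. The deterministic conversion $R_0\circ f_k$ thus has the same guarantees as $\hat f_k$. If $\hat f_k$ is implemented by rounding, the shift may be published or sampled imperfectly without harm.

**Database size under IND-CDP.** If $f_k$ accepts databases of every size, one choice of $\hat f_k$ serves all polynomial size bounds, by a standard diagonal argument (cf. [1]). Let $\delta_j$ be the function given by Lemma 1 for size at most $k^j$. Let $j(k)$ be the largest $j\in\{0,\dots,k\}$ with $\delta_j(k)\le k^{-j}$. Then $j(k)\to\infty$, so $\delta(k)=\delta_{j(k)}(k)$ is negligible. With this $\delta$, the proof gives privacy on all databases of size at most $k^{j(k)}$.

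**The bound on $\epsilon$ under SIM-CDP.** This hypothesis cannot be omitted, here or in [6]. Let databases be nonempty bit strings, with adjacent ones having equal length. Set $q(D)=4^{|D|}D_1$, where $D_1$ is the first bit, and take $\epsilon(k)=k$. The mechanism $f_k=q$ has error zero. It is $\epsilon$-SIM-CDP, since the simulator can flip $D_1$ with probability $1/(1+e^k)$ before answering.

Suppose an $(\epsilon,\mathsf{negl})$-DP mechanism for $q$ had polynomially bounded error. On a $k$-bit database with $D_1=1$, its output would exceed $4^k/2$ with probability $1-o(1)$. On the adjacent database with $D_1=0$, the same event would then have probability at least $e^{-k}/2$ for large $k$. The error there would be at least $(4/e)^k/4$, a contradiction.

## References

1. M. Bellare. A note on negligible functions. *Journal of Cryptology*, 15(4):271–284, 2002.
2. M. Bun, Y.-H. Chen, and S. Vadhan. Separating computational and statistical differential privacy in the client-server model. In *TCC 2016-B*. Full version: Cryptology ePrint Archive, Report 2016/820.
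3. C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. In *Eurocrypt 2006*, pages 486–503.
4. C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC 2006*, pages 265–284.
5. B. Ghazi, R. Ilango, P. Kamath, R. Kumar, and P. Manurangsi. Towards separating computational and statistical differential privacy. In *FOCS 2023*. arXiv:2301.00104.
6. A. Groce, J. Katz, and A. Yerukhimovich. Limits of computational differential privacy in the client/server setting. In *TCC 2011*.
7. N. P. Kalinin and R. Pagh. Dithered Gaussian mechanism for randomness-efficient differential privacy. arXiv:2607.06320, 2026.
8. A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In *FOCS 2010*, pages 81–90.
9. I. Mironov, O. Pandey, O. Reingold, and S. Vadhan. Computational differential privacy. In *Crypto 2009*, pages 126–142.
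10. O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan. Dense subsets of pseudorandom sets. In *FOCS 2008*.
11. L. G. Roberts. Picture coding using pseudo-random noise. *IRE Transactions on Information Theory*, 8(2):145–154, 1962.
12. L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*, 12(4):162–165, 1964.
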